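# A Short Proof of Unbiasedness and Consistency for a Bayesian Test of Equality of Means in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zoh, Sarkar, Carroll and Mallick (2018) compare two Gaussian means, under a common covariance matrix, through a Bayes factor computed from a random projection of the data. Their main theorem says that the test has exact size, is unbiased, and is consistent against alternatives under which the projected $F$ statistic diverges. We give a short, self-contained proof, valid at every level and projection dimension for which the test is defined. It rests on the fact that a fixed quantile of a tight family is bounded, and it needs none of the original rate conditions. We show separately that the recommended tuning meets those conditions exactly when the level is below $1/e$. We also prove consistency for a fixed number of projections and rederive the limits of the Bayes factor, one of which needs an added condition.

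### Some Key Words

Bayes factor; Hotelling's statistic; Random projection; Tightness; Unbiased test

## 1 Introduction

Hotelling's test for two mean vectors is unavailable when the variables outnumber the observations, because the pooled covariance matrix is singular. One remedy is to project the data onto a random subspace of dimension $m$ and to test there.

Lopes *et al.* (2011) studied this approach, deriving a normal approximation to the power from a theorem of Bai and Saranadasa (1996). Srivastava *et al.* (2016) proved that the projected test is exact, unbiased and, under a condition on the projected signal, consistent. They write the power as a Poisson mixture of incomplete beta functions, and compare the mean and standard deviation of the statistic with its critical value. Ouyang *et al.* (2026) obtain consistency through a normal approximation to the conditional power. These asymptotic results all take $m$ proportional to the total sample size $n$.

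Zoh *et al.* (2018) developed a Bayesian version, tuned by the methods of Johnson (2013) and Goddard and Johnson (2016). We take their main theorem to be their Theorem 2, which gives the unbiasedness and consistency announced in their abstract. Its consistency proof locates the $m$ that minimizes an $F$ quantile, finds the rate of the resulting prior scale, and uses the convergence of the quantile to 1. The first step appeals to a plot and to an uncontrolled normal approximation.

In this paper, we show that none of these steps is needed. The standardized null statistic is a product of two factors that are plainly bounded in probability, uniformly in $m$ and $n$. This bounds the critical value, and consistency follows for every admissible choice of $m$. The proof uses no central limit theorem, no series for the power and no moments of the $F$ distribution. The same bound gives the finer local consistency result of Srivastava *et al.* (2016) in a few lines. The simplification lies in the consistency argument. The arguments for size and unbiasedness are classical, and we include them in full.

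Section 2 treats the Bayes factor and its tuning, Section 3 states the results on the tests, and Section 4 concludes. Theorems are numbered as in Zoh *et al.* (2018). The proof of the main theorem consists of Appendices A and D. The other appendices prove companion results on which it does not depend.

## 2 Bayes factor after projection

Consider independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, with $\Sigma$ positive definite. Let $D$ be the second sample mean minus the first, and let $S$ be the pooled covariance matrix. Put $\delta=\mu_2-\mu_1$, $n=n_1+n_2$ and $n_0=n_1n_2/n$. We test $H_0:\delta=0$ against $H_1:\delta\ne0$. In limit statements, $p$, $\delta$ and $\Sigma$ may vary with $n$.

Throughout, $p\ge n-2$, and $m$ is *admissible*, meaning that $1<m<n-2$. With $k=n-m-1$, this says that $m,k\ge2$. Let $R$ be a random $p\times m$ matrix of rank $m$, independent of the data, and define

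$$
f=\frac{k\,n_0}{m(n-2)}\,D^{T}R(R^{T}SR)^{-1}R^{T}D,\qquad
\lambda=n_0\,\delta^{T}R\,\Psi^{-1}R^{T}\delta,\qquad \Psi=R^T\Sigma R .
$$

For the projected model, the overall mean and $\Psi$ have prior density proportional to $|\Psi|^{-(m+1)/2}$. Under $H_1$, the prior is $R^T\delta\mid\Psi\sim N_m(0,\Psi/\tau_0)$, where $0<\tau_0<\infty$. Write $\eta=n_0/\tau_0$.

**Lemma 1.**

**a.** *The Bayes factor is*

$$
BF_{10}=(1+\eta)^{k/2}(1+\eta w)^{-(n-1)/2},\qquad w=\frac{k}{k+mf}. \tag{1}
$$

**b.** *Let $Z\sim N_m(0,I)$ and $V\sim\chi^2_k$ be independent of each other and of $R$, and let $a=\sqrt{n_0}\,\Psi^{-1/2}R^T\delta$, so that $\|a\|^2=\lambda$. Given $R$,*

$$
f\ \overset{d}{=}\ \frac{k\|Z+a\|^2}{mV}\ \overset{d}{=}\ \frac{k}{mV}\Big\{(Z_1+\sqrt\lambda)^2+\sum_{j=2}^m Z_j^2\Big\}. \tag{2}
$$

Formula (1) rearranges equation (5) of Zoh *et al.* (2018), and (2) is the classical law of Hotelling's statistic (Anderson, 2003, Chapter 5). Set

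$$
F=\frac{k\|Z\|^2}{mV},\qquad \sigma^2=\frac2m+\frac2k ,
$$

and, for $\alpha\in(0,1)$, define $q=F_{\alpha,m,k}$ by $P(F>q)=\alpha$. The next lemma is the only estimate that the main theorem needs.

**Lemma 2.** *The family $\{(F-1)/\sigma: m,k\ge2\}$ is tight. Consequently $|q-1|\le C_\alpha\sigma$, where $C_\alpha$ depends only on $\alpha$.*

Both lemmas are proved in Appendix A. They also determine the limits of the Bayes factor.

**Theorem 1.** *Let $\min(n_1,n_2)\to\infty$ and $m/n\to\theta\in(0,1)$.*

**a.** *Let $\tau_0$ be fixed. Under $H_0$, $\log BF_{10}\xrightarrow{p}-\infty$. If $\delta$ is drawn from $N_p(0,\Sigma/\tau_0)$ independently of $R$, then $\log BF_{10}\xrightarrow{p}\infty$.*

**b.** *Let $\eta\to0$ and $m\eta\to\infty$. Along alternatives with $f\xrightarrow{p}\infty$, $\log BF_{10}\xrightarrow{p}\infty$. Under $H_0$, $\log BF_{10}=O_p(1)$ if and only if $n\eta^2$ is bounded.*

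The proof is in Appendix B. The random alternative in part (a) is the one used in the original proof. Part (b) contains a correction. Zoh *et al.* (2018) assert boundedness under $H_0$ with no condition on $n\eta^2$, and that assertion fails for $\eta=n^{-1/4}$.

### 2.1 The restricted most powerful Bayesian test

The prior scale and evidence threshold of Zoh *et al.* (2018, equations 9 and 10) are

$$
\tau_\alpha=\frac{n_0}{q-1},\qquad
\gamma_\alpha=\text{the value of (1) at }\eta=q-1,\ f=q .
$$

Since a prior scale must be positive and finite, the test is defined precisely when $q>1$. In that case (1) is strictly increasing in $f$, so with $\tau_0=\tau_\alpha$,

$$
BF_{10}>\gamma_\alpha\iff f>q. \tag{3}
$$

If $m/n\to\theta\in(0,1)$, Lemma 2 gives $\eta=q-1=O(n^{-1/2})$. The added condition in Theorem 1(b) therefore holds for this tuning.

### 2.2 Choice of *m*

Like Srivastava *et al.* (2016), Zoh *et al.* (2018) choose $m$ to minimize $q$. In proving their Theorem 2, they argue that this choice meets the rate conditions of Theorem 1(b). We do not need that claim, but we settle it for completeness. Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$.

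**Proposition 1.** *Let $m(n)$ minimize $q$ over the admissible values of $m$, and let $n\to\infty$.*

**a.** *If $\alpha<1/e$, then $q>1$ for every $n$ and every admissible $m$. At $m=m(n)$, we have $m/n\to1/2$ and $\sqrt n\,(q-1)\to\sqrt8\,z_\alpha$. Hence $\eta=q-1$ satisfies $\eta\to0$ and $m\eta\to\infty$.*

**b.** *If $\alpha\ge1/e$, then $m(q-1)$ is bounded above at $m=m(n)$, so the condition $m\eta\to\infty$ fails.*

The proof is in Appendix C. Lopes *et al.* (2011) reached the ratio $1/2$ by a different criterion, the maximization of an asymptotic power.

## 3 Tests based on the projected Bayes factor

### 3.1 Single random projection

Let $\phi(R)=\mathbf 1\{BF_{10}>\gamma_\alpha\}$, with $\tau_0=\tau_\alpha$. The main theorem is as follows.

**Theorem 2.** *Fix $\alpha\in(0,1)$, and let $m$ be any admissible dimension, possibly depending on $n$, for which the test is defined.*

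**a.** *Under $H_0$, $E\{\phi(R)\}=\alpha$.*

**b.** *For every $\delta$ and $\Sigma$, $E\{\phi(R)\}\ge\alpha$.*

**c.** *Along any sequence of alternatives with $f\xrightarrow{p}\infty$, $E\{\phi(R)\}\to1$.*

**d.** *Along any sequence of alternatives with $\lambda/(m\sigma)\xrightarrow{p}\infty$, $E\{\phi(R)\}\to1$.*

The proof is in Appendix D. Parts (a)–(c) are Theorem 2 of Zoh *et al.* (2018), without its assumptions $m/n\to\theta$, $\eta\to0$ and $m\eta\to\infty$. The condition $f\xrightarrow{p}\infty$ is the one that they place on their alternatives $H_1^n$ and use in their proof.

Part (d) is an addition. When $m/n\to\theta\in(0,1)$, its condition reads $\lambda/\sqrt n\xrightarrow{p}\infty$, which is the condition in Theorem 1(b) of Srivastava *et al.* (2016).

### 3.2 Multiple random projections

Let $R_1,\dots,R_N$ be a collection of projections, independent of the data and each distributed as $R$. Put $\bar\phi=N^{-1}\sum_{i}\phi(R_i)$. The ensemble test rejects when $\bar\phi>\phi^0_\alpha$, where $\phi^0_\alpha$ is the upper $\alpha$ quantile under the null, that is, the smallest $c$ with $P(\bar\phi>c\mid H_0)\le\alpha$.

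**Theorem 3.** *For fixed $N$, under the conditions of Theorem 2(c) or 2(d), $P(\bar\phi>\phi_\alpha^0)\to1$. This holds whichever positive definite covariance matrix is used to compute $\phi^0_\alpha$.*

The proof, in Appendix E, is a union bound. It replaces a step of the original proof that multiplies the rejection probabilities of tests computed from the same data.

## 4 Conclusion

The Bayesian test is an $F$ test. Its size and unbiasedness follow from shifting one normal coordinate, and its consistency follows from tightness of the standardized null statistic. The rule for choosing $m$ plays no part in any of the three.

We neither use nor claim Theorem 4 of Zoh *et al.* (2018), which asserts that the limiting null law of $\bar\phi$ is free of $\Sigma$. Its proof is modeled on that of a similar assertion for averaged p-values, which Srivastava (2026) has refuted by a counterexample with $m=1$.

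# Appendix

## Appendix A Proofs of Lemmas 1 and 2

Both calculations for Lemma 1 are standard. Condition on $R$, and put $d=\sqrt{n_0}\,R^TD$ and $W=(n-2)R^TSR$. Then $d\sim N_m(\Psi^{1/2}a,\Psi)$, the matrix $W$ is an independent Wishart with $n-2$ degrees of freedom and scale $\Psi$, and $mf/k=d^TW^{-1}d$.

**Lemma 1(a).** Integrating out the means leaves $d\sim N_m(0,c\Psi)$, with $c=1$ under $H_0$ and $c=1+\eta$ under $H_1$. Let $M_c=W+dd^T/c$. Up to factors free of $c$, the marginal density is the inverse Wishart integral

$$
c^{-m/2}\int|\Psi|^{-(n+m)/2}e^{-\operatorname{tr}(\Psi^{-1}M_c)/2}\,d\Psi
\ \propto\ c^{-m/2}|M_c|^{-(n-1)/2}
\ \propto\ c^{k/2}\Big(c+\frac{mf}{k}\Big)^{-(n-1)/2}.
$$

The last step uses $|M_c|=|W|(1+d^TW^{-1}d/c)$. The ratio of the values at $c=1+\eta$ and $c=1$ is (1).

**Lemma 1(b).** Write $\Psi^{-1/2}d=Z+a$ and $\Psi^{-1/2}W\Psi^{-1/2}=G^TG$, where $G$ is an $(n-2)\times m$ standard normal matrix independent of $Z$. For a unit vector $u$, rotation invariance shows that $1/\{u^T(G^TG)^{-1}u\}$ has the law of $1/\{(G^TG)^{-1}\}_{11}$. By the Schur complement formula, this is the squared distance from the first column of $G$ to the span of the other $m-1$ columns. Its law is therefore $\chi^2_k$, whatever $u$ is.

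Taking $u=(Z+a)/\|Z+a\|$ gives a $\chi^2_k$ variable $V$, independent of $Z$, with $d^TW^{-1}d=\|Z+a\|^2/V$. Rotating $a$ onto the first axis gives the second form in (2). ∎

**Lemma 2.** We have

$$
\frac{F-1}{\sigma}=\frac kV\cdot\frac{\|Z\|^2/m-V/k}{\sigma}. \tag{A.1}
$$

The second factor has mean 0 and variance 1, so it is tight. The law of the first depends only on $k$, and $k/V\xrightarrow{p}1$ as $k\to\infty$, so it too is tight. Hence the product is tight.

Choose $C_\alpha$ so that $P(|F-1|>C_\alpha\sigma)<\min(\alpha,1-\alpha)$ for all $m$ and $k$. Since $P(F>q)=\alpha$ and $P(F\le q)=1-\alpha$, it follows that $|q-1|\le C_\alpha\sigma$. ∎

## Appendix B Proof of Theorem 1

Put $s=k/(n-1)$, so that $s\to1-\theta$. By (1),

$$
L:=\frac{2\log BF_{10}}{n-1}=s\log(1+\eta)-\log(1+\eta w).
$$

By Lemma 2, $F=1+O_p(n^{-1/2})$. Under $H_0$ we may take $f=F$, and so $w=s+O_p(n^{-1/2})$.

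**Part (a).** Here $\eta\to\infty$. Under $H_0$, the inequality $1+\eta w\ge(1+\eta)w$ gives

$$
L\le-(1-s)\log(1+\eta)-\log w\xrightarrow{p}-\infty .
$$

If $\delta$ is drawn from the prior, then $Z+a\sim N_m\{0,(1+\eta)I\}$ in (2). We may therefore take $f=(1+\eta)F$, as in Johnson (2005). Then $\eta w\le k/(mF)=O_p(1)$, and $L\xrightarrow{p}\infty$.

**Part (b).** As $\eta\to0$, uniformly in $w\in[0,1]$,

$$
L=\eta(s-w)-\tfrac12\eta^2(s-w^2)+O(\eta^3).
$$

If $f\xrightarrow{p}\infty$, then $w\xrightarrow{p}0$, so $\log BF_{10}=\tfrac12n\eta\{1-\theta+o_p(1)\}\xrightarrow{p}\infty$. Under $H_0$, the same expansion gives

$$
\log BF_{10}=O_p(\sqrt n\,\eta)-\tfrac14n\eta^2\{\theta(1-\theta)+o_p(1)\}.
$$

This is $O_p(1)$ when $n\eta^2$ is bounded. It tends to $-\infty$ in probability along any subsequence on which $n\eta^2\to\infty$. ∎

## Appendix C Proof of Proposition 1

**Part (a).** We first show that, for all $m,k\ge2$,

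$$
P(F>1)\ge1/e. \tag{A.2}
$$

This is a case of Grünbaum's inequality for log-concave laws (Lovász and Vempala, 2007; see Arab *et al.*, 2020, for beta laws). We recall the argument by Jensen's inequality familiar from reliability theory (Barlow and Proschan, 1965).

The variable $U=\|Z\|^2/(\|Z\|^2+V)$ is $\mathrm{Beta}(m/2,k/2)$, and $F>1$ exactly when $U>EU$. Let $g$ be its density and $Q(u)=P(U>u)$. Since $m,k\ge2$, the density is log-concave, so $Q(u)/g(u)=\int_0^\infty g(u+t)/g(u)\,dt$ is nonincreasing on $(0,1)$. Thus $\log Q$, whose derivative is $-g/Q$, is concave. As $Q(U)$ is uniform, $\log Q(EU)\ge E\log Q(U)=-1$. This proves (A.2), and hence $q>1$.

Next, suppose that $m,k\to\infty$. The second factor in (A.1) is a linear combination of two independent standardized chi-squared variables, with squared coefficients summing to 1. The central limit theorem then gives $(F-1)/\sigma\xrightarrow{d}N(0,1)$, so

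$$
q-1=\{z_\alpha+o(1)\}\,\sigma . \tag{A.3}
$$

Comparison with $m=\lfloor n/2\rfloor$ shows that the minimal quantile satisfies

$$
0<q-1\le\{z_\alpha+o(1)\}\sqrt{8/n}. \tag{A.4}
$$

Now take $m=m(n)$. Suppose that $m$ or $k$ equals a constant $j$ along a subsequence. There $F$ converges in law to $\chi^2_j/j$ or to $j/\chi^2_j$. Neither limit has an atom at 1, so (A.4) forces $P(1<F\le q)\to0$. But this probability is at least $1/e-\alpha>0$ by (A.2).

Hence $m,k\to\infty$, and (A.3) applies at the minimizer. Since $z_\alpha>0$, (A.3) and (A.4) give $\limsup\,(n-1)\sigma^2\le8$. With $t=m/(n-1)$, we also have $(n-1)\sigma^2=2/\{t(1-t)\}\ge8$. Therefore $t(1-t)\to1/4$, that is, $t\to1/2$. The limit of $\sqrt n\,(q-1)$ now follows from (A.3).

**Part (b).** For $m=2$ and $k=n-3$, we have $P(F>x)=(1+2x/k)^{-k/2}$. If $\alpha\ge1/e$, the minimal quantile is therefore at most

$$
\tfrac k2(\alpha^{-2/k}-1)\le\tfrac k2(e^{2/k}-1)=1+O(1/n).
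$$

Since $m(n)<n$, the claim follows. ∎

## Appendix D Proof of Theorem 2

By (3), $E\{\phi(R)\}=P(f>q)$. Represent $f$ by the last expression in (2), in which $\lambda$ is independent of $(Z,V)$.

**Part (a).** Under $H_0$, $\lambda=0$ and $f=F$, so $P(f>q)=\alpha$.

**Part (b).** The test accepts when $(Z_1+\sqrt\lambda)^2\le T$, where $T=mqV/k-\sum_{j\ge2}Z_j^2$. The variables $Z_1$, $\lambda$ and $T$ are independent, and we condition on the last two. If $T\le0$, the acceptance probability is 0 for every $\lambda$. Otherwise it is $\Phi(t-b)-\Phi(-t-b)$, where $t=\sqrt T$, $b=\sqrt\lambda$ and $\Phi$ is the standard normal distribution function. Its derivative in $b$ is $\Phi'(t+b)-\Phi'(t-b)\le0$, so it is largest at $b=0$. Averaging gives $P(f\le q)\le P(F\le q)=1-\alpha$.

**Part (c).** Since $\sigma\le\sqrt2$, Lemma 2 gives $P(f>q)\ge P(f>1+\sqrt2\,C_\alpha)\to1$.

**Part (d).** By (2),

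$$
\frac{f-q}{\sigma}=\frac{F-q}{\sigma}+\frac kV\cdot\frac{\lambda+2\sqrt\lambda\,Z_1}{m\sigma}.
$$

The first term is $O_p(1)$ by Lemma 2. Since $m\sigma\ge2$, we have $\lambda\xrightarrow{p}\infty$, so $\lambda+2\sqrt\lambda\,Z_1=\lambda\{1+o_p(1)\}$. Also $V/k=O_p(1)$, because it is positive with mean 1. The second term therefore tends to $\infty$ in probability, and $P(f>q)\to1$. ∎

## Appendix E Proof of Theorem 3

The event $\bar\phi>1-1/N$ implies $\phi(R_1)=1$. By Theorem 2(a), its null probability is at most $\alpha$ under every covariance matrix. Hence $\phi^0_\alpha\le1-1/N$, and the ensemble rejects whenever all $N$ tests do. By the union bound and Theorem 2(c) or 2(d),

$$
P(\bar\phi>\phi_\alpha^0)\ge1-N\,P\{\phi(R)=0\}\to1 . \qquad ∎
$$
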